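# Why a Matrix Factor Model? Two Rows and Two Columns Can Force It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix factor models assume a common component that is bilinear in row and column loadings. We derive this form from numbers of factors. Each series is an arbitrary smooth function of a finite-dimensional latent state, plus noise. Every column of the infinite panel carries $k_1\ge2$ factors, every row carries $k_2\ge2$, and the local loadings within each row and column are algebraically generic. Two rows and two columns then carry at most $2k_1+2k_2-4$ factors. We prove that if they always carry this many, the common component is a two-way matrix factor model, up to a monotone transformation of each series. A similar count forces a one-way model when $k_1\ge3$. The representations are local, and become global under further rank and connectedness conditions. Neither count can be lowered by one. For bounded states, pervasive factors and weakly dependent data, a non-randomised rule finds the counts almost surely, whatever the relative growth of the dimensions. Under stronger smoothness, design and tail conditions, least squares recovers the factors at a one-dimensional nonparametric rate, plus a term that vanishes with the panel size.

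## 1 Introduction

A matrix time series $\{X_t,1\le t\le T\}$ records $p_1\times p_2$ variables at each date, such as several indicators for several countries. One can stack the entries and fit a vector factor model. Alternatively, following Wang, Liu and Chen (2019), one can fit the two-way model
$$X_t=RF_tC'+E_t,\tag{1}$$
where $F_t$ is $k_1\times k_2$. The one-way models $X_t=RG_t+E_t$ and $X_t=G_tC'+E_t$ keep only one of the two loading matrices.

He, Kong, Trapani and Yu (2021) choose among the one-way and two-way models through the eigenvalues of matrices such as $M_c=(Tp_2)^{-1}\sum_tX_tX_t'$. They take the Kronecker form of the loadings as given, and leave its validation open. We address a prior question: what property of a panel makes a matrix factor model correct?

### 1.1 A factor model that does not depend on units

Vector factor models survive a change in the units of each series. Model (1) does not. This matters because series are commonly standardised, as they are in both applications of He et al. (2021).

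**Proposition 1.** *Let $X_{ij,t}=r_ic_jf_t+e_{ij,t}$, with $r_i,c_j$ uniform on $(-1,1)$ and $f_t,e_{ij,t}$ standard normal, all independent. Condition on the loadings and divide each series by its standard deviation. Then almost surely, for every fixed $n$, the $n$-th eigenvalue of $E(M_c)$ is at least a positive multiple of $p_1$ once $\min\{p_1,p_2\}$ is large.*

One factor has become infinitely many. To avoid this dependence on units, we start from the nonparametric model
$$X_{ij,t}=\varphi_{ij}(\xi_t)+e_{ij,t},\qquad i,j\ge1.\tag{2}$$
The state $\xi_t$ lies in an open set $\Omega\subset\mathbb R^d$, and each cell has its own smooth function $\varphi_{ij}$. No loadings are shared between cells. The *number of factors* in a set of cells is the dimension of the span of their gradients. For linear $\varphi_{ij}$ this is the usual number.

Call a smooth function of one variable with nowhere vanishing derivative a *link*. Numbers of factors do not change when each $\varphi_{ij}$ is composed with its own link. In particular, standardisation does not affect them.

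### 1.2 The counting hypotheses and our contribution

We use five counts.

| Cells | one column | one row | two rows | two columns | two rows and two columns |
|---|---|---|---|---|---|
| Number of factors | $k_1$ | $k_2$ | $\kappa_r$ | $\kappa_c$ | $\kappa$ |

A column shares two cells with a pair of rows, so it adds at most $k_1-2$ factors to them. Hence $\kappa\le\kappa_r+2(k_1-2)$, and symmetrically $\kappa\le\kappa_c+2(k_2-2)$. Also $\kappa_r\le2k_2$ and $\kappa_c\le2k_1$. Our hypotheses are the cases of equality:
$$H_R:\ \kappa=\kappa_r+2(k_1-2),\qquad H_C:\ \kappa=\kappa_c+2(k_2-2),\qquad H_{RC}:\ \kappa=2k_1+2k_2-4 .$$
By these bounds, $H_{RC}$ implies $H_R$, $H_C$, $\kappa_r=2k_2$ and $\kappa_c=2k_1$.

The main result is Theorem 2. For generic local loadings, $H_{RC}$ forces
$$\varphi_{ij}(\xi)=g_{ij}\big(r_i'F(\xi)c_j\big)\tag{3}$$
for some links $g_{ij}$, locally in $\xi$, and globally under Assumption 2. Thus common row loadings, common column loadings, their constancy across states, and linearity in the factors all follow from one integer identity. In the same way, $H_R$ with $k_1\ge3$ and $H_C$ with $k_2\ge3$ force the two one-way models.

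Cen and Lam (2025) test the Kronecker structure in a linear model with fixed units. Kong and Zhang (2024) study nonlinear matrix factor models, with known links and the bilinear index assumed. Feng (2023) estimates unrestricted nonlinear factor models, where latent functions and latent variables are not separately identified.

The closest mathematical ancestor is the theory of consistent aggregation of Nataf (1948) and Aczél and Maksa (1996). If aggregating a freely varying table by rows first and by columns first gives the same answer, then aggregation is additive after cellwise transformations. In our terms, this concerns a panel with the full number $k_1k_2$ of factors. The same full-rank condition appears in tensor products of matroids; see Bérczi et al. (2024).

The new point here is that no block has to vary freely. The whole panel may have as few as $2k_1+2k_2-4$ factors. Our proof passes to algebraic families of row and column subspaces, and uses the symmetry of their second fundamental form, a classical tool (Griffiths and Harris, 1979). Sato (1997) classifies smooth varieties covered by large linear spaces, but the varieties arising here may be singular.

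There are three main restrictions. The panel is infinite, and its counts do not depend on which rows and columns are chosen. The cases $k_1=1$ and $k_2=1$ are excluded. Finally, the criterion is necessary only for non-degenerate factors: model (1) with diagonal $F_t$ fails $H_{RC}$.

Section 2 gives the structure theorems, Section 3 treats inference, and Section 4 concludes. Proofs are in the Appendix. We write $x\propto y$ if $x$ is a nonzero multiple of $y$. The positive constants $c_0,c_1$ may change between uses, and "smooth" means $C^\infty$.

## 2 Structure

### 2.1 Assumptions

A sequence spanning an $n$-dimensional real vector space is *generic* if:

* **(a)** any $n$ of its terms are linearly independent;
* **(b)** every nonzero homogeneous polynomial on that space vanishes at only finitely many terms.

Independent draws from densities are almost surely generic. Indeed, for each degree, a sufficiently large fixed number of draws almost surely lies on no hypersurface of that degree.

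For an array $(\lambda_{ij})_{i,j\ge1}$ in a finite-dimensional real space $V$, put $U_i=\operatorname{span}_j\lambda_{ij}$ and $W_j=\operatorname{span}_i\lambda_{ij}$. The array is *regular* if each column is generic with $\dim W_j=k_1\ge2$, each row is generic with $\dim U_i=k_2\ge2$, and, for all $h\ne i$ and $l\ne j$,
$$\dim(U_h+U_i)=\kappa_r,\quad \dim(W_l+W_j)=\kappa_c,\quad \dim(U_h+U_i+W_l+W_j)=\kappa .$$
The *local loadings* of (2) are the differentials $\lambda_{ij}(\xi)=d\varphi_{ij}(\xi)$.

**Assumption 1.** The local loadings form a regular array, with the same five counts, at every point of a dense set $\Omega_0\subset\Omega$.

**Assumption 2.** (i) $\Omega$ is connected and simply connected, and each $\varphi_{ij}$ has connected level sets. (ii) At every point of $\Omega$, any $k_1$ local loadings in a column are independent, and so are any $k_2$ in a row.

Assumption 2 serves only to make local representations global. For a linear model on $\mathbb R^d$, it follows from Assumption 1.

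### 2.2 Linear models

**Theorem 1.** *Let $(\lambda_{ij})$ be a regular array.*

*(i) If $k_1\ge3$ and $H_R$ holds, then $\lambda_{ij}\propto P_jr_i$ for some $r_i\in\mathbb R^{k_1}$ and injective linear maps $P_j:\mathbb R^{k_1}\to V$.*

*(ii) If $H_{RC}$ holds, then $\lambda_{ij}\propto B(r_i,c_j)$ for some $r_i\in\mathbb R^{k_1}$, $c_j\in\mathbb R^{k_2}$ and a bilinear map $B$ into $V$.*

So a linear vector factor model with regular loadings satisfying $H_{RC}$ becomes exactly (1) when each series is measured in suitable units.

### 2.3 Nonlinear models

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $k_1\ge3$ and $H_R$ holds, then $\varphi_{ij}=g_{ij}(r_i'G_j)$ for some links $g_{ij}$, constant vectors $r_i\in\mathbb R^{k_1}$ and smooth maps $G_j:\Omega\to\mathbb R^{k_1}$. The transposed statement holds if $k_2\ge3$ and $H_C$ holds.*

*(ii) If $H_{RC}$ holds, then (3) holds for some links $g_{ij}$, constant vectors $r_i\in\mathbb R^{k_1}$, $c_j\in\mathbb R^{k_2}$ and a smooth map $F:\Omega\to\mathbb R^{k_1\times k_2}$.*

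*(iii) In (ii), any other representation of the same dimensions satisfies $\tilde r_i\propto A_1r_i$, $\tilde c_j\propto A_2c_j$ and $A_1'\tilde FA_2=F+A_0$, for constant matrices $A_0,A_1,A_2$ with $A_1,A_2$ invertible.*

*Under Assumption 1 alone, (i) and (ii) hold for each finite sub-panel on a neighbourhood of each point of $\Omega_0$.*

In (2), the state is defined at best up to a diffeomorphism. Part (iii) identifies the factor matrix up to an affine map, with no independence or non-Gaussianity condition on the factors.

### 2.4 Converse and sharpness

**Proposition 2.** *(i) Let (3) hold with generic sequences $(r_i)$ and $(c_j)$. If $F$ is a submersion, then Assumption 1 and $H_{RC}$ hold. They also hold for almost every linear $F:\mathbb R^d\to\mathbb R^{k_1\times k_2}$ when $d\ge2k_1+2k_2-4$.*

*(ii) For all $k_1,k_2\ge2$, there is a linear model satisfying Assumptions 1 and 2 with $\kappa=2k_1+2k_2-5$ for which the conclusion of Theorem 2(ii) fails. If $k_1\ge3$, it can be chosen so that $H_R$ fails by exactly one and the row representation of Theorem 2(i) fails too.*

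*(iii) Theorems 1 and 2 are false if condition (b) is removed from the definition of a generic sequence.*

At the other extreme, take a linear vector model with $d\ge3$ factors and independent Gaussian loadings. All five counts equal $d$, and all three hypotheses fail.

## 3 Inference

### 3.1 A strong rule for the counting hypotheses

In a linear model, each count is the number of factors in an ordinary vector panel. This is the problem treated by Bai and Ng (2002) and Trapani (2018). For (2), we combine principal components with the correlation dimension of Grassberger and Procaccia (1983).

Form the five sub-panels from rows $1,2$ and columns $1,2$. For each sub-panel, let $Y_t$ stack its columns divided by $\sqrt{p_1}$ and its rows divided by $\sqrt{p_2}$. Let $\Psi(\xi_t)$ be the common component of $Y_t$. Put $m=\min\{p_1,p_2,T\}$ and $h=1/\ln m$.

*Step 1.* Compute a best approximation $(\widehat Y_1,\dots,\widehat Y_T)$ of rank at most $\lceil m^{1/8}\rceil$ to $(Y_1,\dots,Y_T)$, in Frobenius norm.

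*Step 2.* Compute $\widehat\Gamma=T^{-2}\#\{(s,t):\|\widehat Y_s-\widehat Y_t\|\le h\}$.

*Step 3.* Estimate the count by the integer nearest to $\ln\widehat\Gamma/\ln h$.

Accept a hypothesis if the estimated counts satisfy it.

**Assumption 3.** (i) The $\xi_t$ lie in a compact set $K\subset\Omega$ and have densities bounded by $c_0$. For all cubes $D$ and all $t$, $\sum_s|\operatorname{Cov}(1_D(\xi_s),1_D(\xi_t))|\le c_0$.

(ii) The first and second derivatives of the $\varphi_{ij}$ are uniformly bounded on a neighbourhood of $K$. For a sub-panel with count $n$, the $n$-th singular value of the Jacobian of $\Psi$ is at least $c_1$ on $K$, for large $p_1,p_2$.

(iii) In each of the two rows and two columns, with cells indexed by $i,l$, the errors satisfy, for all indices,
$$\sum_l|Ee_{it}e_{lt}|\le c_0,\quad\sum_s|Ee_{it}e_{is}|\le c_0,\quad\operatorname{Var}\sum_{t\le T}e_{it}e_{lt}\le c_0T,\quad\operatorname{Var}\sum_{i\le p}e_{it}e_{is}\le c_0p .$$

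**Theorem 3.** *Under Assumptions 1 and 3, there is almost surely a finite $m_0$ such that all five estimated counts are correct whenever $\min\{p_1,p_2,T\}\ge m_0$. The decisions on $H_R$, $H_C$ and $H_{RC}$ are then correct.*

### 3.2 Estimation under the two-way representation

Fix an integer $\beta\ge1$ and $L\ge1$. Let $\mathcal G$ be the class of links on $\mathbb R$ with $|g(0)|\le L$, $|g'|\ge1/L$ and derivatives of orders $1,\dots,\beta$ bounded by $L$. Write $f_t=\operatorname{Vec}F(\xi_t)$ and $S_{ij,t}=\varphi_{ij}(\xi_t)$.

**Assumption 4.** (i) Equation (3) holds with $k_1,k_2\ge2$, $g_{ij}\in\mathcal G$ and $\|r_i\|=\|c_j\|=1$.

(ii) For at least a fraction $c_1$ of the sets of $k_1+1$ rows, all $k_1\times k_1$ minors of their loadings exceed $c_1$ in absolute value. The analogous condition holds for columns.

(iii) The $f_t$ are i.i.d. on the unit ball of $\mathbb R^{k_1k_2}$, with density bounded away from zero and infinity.

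(iv) The errors are independent of the factors, and $E\exp(\sum a_{ijt}e_{ij,t})\le\exp(c_0\sum a_{ijt}^2)$ for all arrays $a$.

Put
$$\delta^2=T^{-2\beta/(2\beta+1)}+\frac{\ln(p_1p_2)}{p_1p_2}.$$
Fit (3) by least squares, restricting each link, loading and factor to a smallest $\delta$-net of its parameter set. For links, use the supremum norm on $[-1,1]$.

**Theorem 4.** *Under Assumption 4, as $\min\{p_1,p_2,T\}\to\infty$,*
$$\frac1{p_1p_2T}\sum_{i,j,t}(\widehat S_{ij,t}-S_{ij,t})^2=O_P(\delta^2),\qquad\min_{A,b}\frac1T\sum_t\|f_t-A\widehat f_t-b\|^2=O_P(\delta^2).$$

The first term of $\delta^2$ is the optimal rate for regression on one observed variable. An unrestricted $\beta$-smooth function of $k_1k_2$ observed factors has the slower optimal rate $T^{-2\beta/(2\beta+k_1k_2)}$ (Stone, 1982). The second bound uses an idea from post-nonlinear mixture identification (Lyu and Fu, 2021): a linear relation among transformed indices forces the transformations to be affine.

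## 4 Discussion and conclusions

Under Assumption 1, a one-way or two-way structure follows from counts that ignore units and functional forms. Theorem 3 shows that these counts can be learned from the data.

The inferential results are asymptotic, and we have not examined finite-sample performance. The scale $h$ shrinks slowly, and we do not claim that the estimator of Theorem 4 is computable in polynomial time. We also leave open the classification of panels that miss $H_{RC}$ by a small amount.

## Appendix: Proofs

### A.1 Proof of Theorem 1

We use three standard facts about complex varieties (Harris, 1992).

* A dense subset of a variety is dense in each irreducible component.
* The dimension of the intersection of two subspaces is Zariski upper semicontinuous. Where it is constant, the intersection is a regular function of the subspaces.
* A regular map with dense image from an irreducible variety to a projective space is a submersion on a nonempty Zariski open set of smooth points.

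**Part (i).** *Step 1: consequences of the count.* Let $h\ne i$ and $l\ne j$. Each of $W_l,W_j$ adds at most $k_1-2$ dimensions to $U_h+U_i$. Equality in $H_R$ therefore gives
$$W_j\cap(U_h+U_i+W_l)=\operatorname{span}(\lambda_{hj},\lambda_{ij}).\tag{4}$$
Since $k_1\ge3$, intersecting (4) over two values of $i$ gives
$$W_j\cap(U_h+W_l)=\operatorname{span}(\lambda_{hj}).\tag{5}$$
In particular, $U_h\cap W_j=\operatorname{span}(\lambda_{hj})$. Varying $h$ in (5) gives $W_j\cap W_l=0$. The $U_i$ are thus pairwise distinct, and so are the $W_j$.

*Step 2: moving rows and columns.* Complexify all spaces. This preserves (4), (5) and genericity. Let $\mathcal A$ be a positive-dimensional irreducible component of the Zariski closure of $\{U_i\}$ in the Grassmannian. Every nonempty Zariski open subset of $\mathcal A$ contains infinitely many $U_i$. Choose $\mathcal B$ in the same way from $\{W_j\}$.

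Having nonzero intersection is a closed condition. So every member of $\mathcal A$ meets every $W_j$ and every member of $\mathcal B$. Likewise, every member of $\mathcal B$ meets every $U_i$.

Say that $U\in\mathcal A$ is *free on* $W$ if $U$ is a smooth point, $U\cap W$ is a line, and the map $\tilde U\mapsto\tilde U\cap W$ from $\mathcal A$ to $\mathbb P(W)$ is a submersion at $U$. Define freeness of $W\in\mathcal B$ on $U$ symmetrically.

For every $j$, the image of $\tilde U\mapsto\tilde U\cap W_j$ contains infinitely many of the lines spanned by the $\lambda_{ij}$. By (b), this image is dense. So the members of $\mathcal A$ that are free on $W_j$ form a nonempty Zariski open set.

Take any $U_i\in\mathcal A$. By the symmetric statement, some $W_l\in\mathcal B$ is free on it. Fix this $l$. The set of $U\in\mathcal A$ on which $W_l$ is free is defined by a maximal-rank condition, so it is Zariski open, and it contains $U_i$.

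Now fix any $j\ne l$. Since $\mathcal A$ is irreducible, there are infinitely many $h$ such that $U_h\in\mathcal A$ is free on both $W_l$ and $W_j$, and $W_l$ is free on $U_h$. Call these $h$ *good*.

*Step 3: comparing two columns modulo a good row.* We claim that for good $h$ there is a linear isomorphism
$$W_l/\operatorname{span}(\lambda_{hl})\to W_j/\operatorname{span}(\lambda_{hj})\tag{6}$$
that sends the class of $\lambda_{il}$ to a multiple of the class of $\lambda_{ij}$, for every $i$.

Take holomorphic charts $a\mapsto U(a)$ of $\mathcal A$ and $b\mapsto W(b)$ of $\mathcal B$, centred at $U_h$ and $W_l$. Choose a holomorphic $\lambda(a,b)\in U(a)\cap W(b)$ with $\lambda(0,0)=\lambda_{hl}$. Let $x$ and $y$ denote directions in $a$ and $b$. Derivatives are taken at the origin unless an argument is shown.

For a holomorphic section $w(b)\in W(b)$, the class of $\partial_yw$ modulo $W_l$ depends only on $w(0)$, and does so linearly. To see this, expand $w$ in a holomorphic frame. This defines a linear map $\dot W_y:W_l\to V/W_l$. Define $\dot U_x:U_h\to V/U_h$ likewise. A bar denotes reduction modulo $U_h+W_l$.

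Since $W_l$ is free on $U_h$, we can choose $y$ with $\partial_y\lambda-\lambda_{hj}\in\operatorname{span}(\lambda_{hl})$. Let $\mathcal L=\overline{\dot W_y}$. Then $\mathcal L\lambda_{hl}=\overline{\partial_y\lambda}=0$.

The map $b\mapsto\partial_x\lambda(0,b)$ is a section of $W(b)$, and $a\mapsto\partial_y\lambda(a,0)$ is a section of $U(a)$. Choose also a holomorphic $v(a)\in U(a)\cap W_j$ with $v(0)=\lambda_{hj}$. Equality of mixed partial derivatives gives
$$\mathcal L(\partial_x\lambda)=\overline{\partial_x\partial_y\lambda}=\overline{\dot U_x(\partial_y\lambda)}=\overline{\dot U_x(\lambda_{hj})}=\overline{\partial_xv}.$$
The third equality holds because $\dot U_x(\lambda_{hl})$ is represented by $\partial_x\lambda\in W_l$.

By freeness, the vectors $\partial_x\lambda$ span $W_l$ modulo $\lambda_{hl}$, and the vectors $\partial_xv$ span $W_j$ modulo $\lambda_{hj}$. Hence $\mathcal L$ maps $W_l$ onto $\overline{W_j}$. By (5), $\overline{W_j}\cong W_j/\operatorname{span}(\lambda_{hj})$. Comparing dimensions, $\mathcal L$ induces an isomorphism (6).

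For $i\ne h$, a holomorphic section of $U_i\cap W(b)$ through $\lambda_{il}$ has its derivative in $U_i$. So $\mathcal L\lambda_{il}\in\overline{U_i}\cap\overline{W_j}$. By (4), this intersection is spanned by $\overline{\lambda_{ij}}$. The claim follows.

*Step 4: removing the quotient.* Choose $k_1+1$ rows, the first two of which are good. By (a), the real spaces $W_l$ and $W_j$ each have coordinates in which these rows are proportional to $e_1,\dots,e_{k_1},\mathbf 1$. Here $e_a$ are the coordinate vectors and $\mathbf 1$ is their sum.

In these coordinates, the isomorphism (6) for either good row fixes the remaining axes and the direction of $\mathbf 1$. It is therefore scalar. So for every other $i$, the coordinate vectors of $\lambda_{il}$ and $\lambda_{ij}$ are proportional after deleting the first coordinate, and also after deleting the second. Their third coordinates are nonzero by (a), so the whole vectors are proportional.

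We have found a real isomorphism $P_j:W_l\to W_j$ with $P_j\lambda_{il}\propto\lambda_{ij}$ for all $i$. Identify $W_l$ with $\mathbb R^{k_1}$, put $r_i=\lambda_{il}$, and let $P_l$ be the inclusion.

**Part (ii).** By symmetry, assume $k_1\ge k_2$. If $k_1\ge3$, part (i) gives $\lambda_{ij}\propto P_jr_i$.

If $k_1=k_2=2$, any two column spaces are complementary in the four-dimensional span of the array. Projection from one column space to a second, along a third, is an isomorphism. It preserves row labels, because each row is spanned by any two of its cells. So again $\lambda_{ij}\propto P_jr_i$.

Fix $j>k_2$, and let $b$ range over $\{1,\dots,k_2,j\}$. The $k_2+1$ vectors $P_br$ are dependent at each $r=r_i$. By (b), applied to their minors, they are dependent at every $r$. For $i\ne1$, choose $w\ne0$ with $\sum_bw_bP_b(r_1+r_i)=0$. Since $\kappa_r=2k_2$,
$$\sum_bw_bP_br_1=-\sum_bw_bP_br_i\in U_1\cap U_i=0 .$$
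The relation among the $P_br_1$ is unique up to scale, and has $w_j\ne0$. So one $w$ works for all $i$, and $\sum_bw_bP_b=0$.

Thus every $P_j$ can be written as $\sum_{b\le k_2}c_{jb}P_b$. Take $B(r,c)=\sum_{b\le k_2}c_bP_br$. ∎

### A.2 Proof of Theorem 2

The following lemma is a form of a standard device in web geometry.

**Lemma 1.** *Let $\theta=(\theta_1,\dots,\theta_n)'$, $n\ge2$, be smooth, pointwise independent one-forms. Let $r_i\in\mathbb R^n$ be vectors on which no nonzero quadratic form vanishes identically. Suppose each $r_i'\theta$ is a smooth multiple of an exact form. Then $d\theta=\alpha\wedge\theta$ for a unique smooth one-form $\alpha$.*

*Proof.* The form $(r'd\theta)\wedge(r'\theta)$ is quadratic in $r$ and vanishes at each $r_i$. So it vanishes for all $r$.

Extend $\theta$ locally to a coframe. The square terms give $d\theta_a=\alpha_a\wedge\theta_a$ for some $\alpha_a$. The mixed terms give $(\alpha_a-\alpha_b)\wedge\theta_a\wedge\theta_b=0$. Hence $\alpha_a$ and $\alpha_b$ have the same coefficient on each coframe element other than $\theta_a,\theta_b$.

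Give $\alpha$, on each coframe element, the coefficient of any $\alpha_a$ whose $\theta_a$ differs from that element. Then $\alpha\wedge\theta_a=d\theta_a$ for all $a$. Since $n\ge2$, such an $\alpha$ is unique, so the local definitions agree. ∎

We also use the following consequence of the Poincaré lemma.

$(\ast)$ *Suppose $d\theta=\alpha\wedge\theta$ on a simply connected domain, and at each point of a dense set three components of $\theta$ are independent. Then $\theta=e^u\,dG$ for smooth $u$ and $G$.*

Indeed, differentiating gives $d\alpha\wedge\theta=0$. A two-form divisible by three independent covectors is zero, so $d\alpha=0$. Then $\alpha=du$, and $e^{-u}\theta$ is closed.

We prove the global and local statements together. For the local one, fix $\xi_0\in\Omega_0$. Enlarge the sub-panel to a finite upper-left corner, with more than $k_1$ rows and $k_2$ columns. Take it large enough that, at $\xi_0$, no nonzero quadratic form on $W_1$ vanishes on its first column, and likewise for its first row. This is possible by (b). Replace $\Omega$ by a ball about $\xi_0$ on which Assumption 2(ii) holds for this corner.

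By density, every column spans at most $k_1$ dimensions at all points, and every row at most $k_2$.

*Step 1: the loadings are constant.* Suppose the hypothesis of (i) for rows, or of (ii), holds. Put $i_*=k_1+1$ and write
$$d\varphi_{ij}=\sum_{a\le k_1}\rho^j_{ia}\,d\varphi_{aj}.$$
The coefficients are smooth, and nowhere zero for $i>k_1$. Define
$$\theta^j_a=\rho^j_{i_*a}\,d\varphi_{aj},\qquad r^j_i=e_i\ \ (i\le k_1),\qquad r^j_{ia}=\frac{\rho^j_{ia}/\rho^j_{i_*a}}{\rho^j_{i1}/\rho^j_{i_*1}}\ \ (i>k_1).$$
Then $d\varphi_{ij}\propto(r_i^j)'\theta^j$ and $r^j_{i_*}=\mathbf 1$.

These coordinates are unchanged by rescaling cells, or by applying a linear isomorphism to the column. By Theorem 1, $r^j_i=r_i$ does not depend on $j$ on $\Omega_0$. By continuity, the same holds on $\Omega$.

Locally, $\varphi_{ij}$ is a function of $\varphi_{1j},\dots,\varphi_{k_1j}$, with partial derivatives $\rho^j_{ia}$. So $dr_{ia}\in W_j$ for every $j$. On $\Omega_0$ we have $W_1\cap W_2=0$, by (5) in case (i) and by $\kappa_c=2k_1$ in case (ii). Thus each $r_i$ is constant. No nonzero quadratic form vanishes on all the $r_i$, by (b) or by the choice of corner.

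*Step 2: part (i).* Lemma 1 and $(\ast)$ give $\theta^j=e^{u_j}dG_j$. Hence $d(r_i'G_j)\propto d\varphi_{ij}$ everywhere.

So $r_i'G_j$ is constant on connected level sets of the submersion $\varphi_{ij}$. It is therefore a smooth function of $\varphi_{ij}$ with nonzero derivative, and $g_{ij}$ is the inverse function. In the local case, this holds for each cell near $\xi_0$, and we intersect finitely many neighbourhoods. The transposed statement follows by symmetry.

*Step 3: a common matrix of forms.* Assume $H_{RC}$. Apply Step 1 to rows as well. With $j_*=k_2+1$, this gives coefficients $\gamma^i_{jb}$, forms $\eta^i$ and constant vectors $c_j$, such that
$$d\varphi_{ij}=\sum_{b\le k_2}\gamma^i_{jb}\,d\varphi_{ib}\propto c_j'\eta^i .$$
Define the $k_1\times k_2$ matrix of smooth one-forms
$$\omega_{ab}=\rho^{j_*}_{i_*a}\,\gamma^a_{j_*b}\,d\varphi_{ab}.$$

At a point of $\Omega_0$, Theorem 1(ii) gives $d\varphi_{ij}\propto B(r_i,c_j)$ in these coordinates. Scale $B$ so that $B(\mathbf 1,\mathbf 1)=d\varphi_{i_*j_*}$. Expanding first in column $j_*$ and then in row $a$ gives
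$$B(e_a,\mathbf 1)=\rho^{j_*}_{i_*a}\,d\varphi_{aj_*},\qquad B(e_a,e_b)=\omega_{ab}.\tag{7}$$
So $r_i'\omega c_j\propto d\varphi_{ij}$ on $\Omega_0$.

Taking $r_i=e_1,\dots,e_{k_1},\mathbf 1$ shows that $\omega c_j=\mu_j\theta^j$ for a scalar $\mu_j$. Similarly, $\omega'r_i=\nu_i\eta^i$. By continuity, these relations hold on $\Omega$ with smooth $\mu_j,\nu_i$.

At any point, $r_i'\omega c_j=0$ is equivalent to $\mu_j=0$, and also to $\nu_i=0$. Since $\mathbf 1'\omega\mathbf 1=d\varphi_{i_*j_*}\ne0$, none of these functions vanishes. Thus $r_i'\omega c_j\propto d\varphi_{ij}$ everywhere.

*Step 4: part (ii).* Lemma 1 gives $d(\omega c_j)=\alpha^j\wedge\omega c_j$ and $d(\omega'r_i)=\zeta^i\wedge\omega'r_i$. Computing $d(r_i'\omega c_j)$ in both ways shows that
$$\alpha^j-\zeta^i=t_{ij}\,d\varphi_{ij}$$
for scalar functions $t_{ij}$. The alternating sum over a $2\times2$ block is
$$t_{ij}\,d\varphi_{ij}-t_{hj}\,d\varphi_{hj}-t_{il}\,d\varphi_{il}+t_{hl}\,d\varphi_{hl}=0 .$$
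On $\Omega_0$ these four covectors are independent, because $W_j\cap W_l=0$. So all $t_{ij}$ vanish, and all the $\alpha^j$ equal a single form $\alpha$.

Since $c_b=e_b$ for $b\le k_2$, we obtain $d\omega=\alpha\wedge\omega$. By $(\ast)$, $\omega=e^udF$. Hence $d(r_i'Fc_j)\propto d\varphi_{ij}$, and (3) follows as in Step 2.

*Step 5: part (iii).* In a second representation, each column of local loadings is an isomorphic image of $(\tilde r_i)$, up to scalars. The same holds for rows and $(\tilde c_j)$. After changing bases and absorbing scalars into the links, we may assume $\tilde r_i=r_i$ and $\tilde c_j=c_j$.

By (7), $d\tilde F$ is then a nonzero scalar multiple of $\omega$. So $d\tilde F=\mu\,dF$ for a smooth function $\mu$. Differentiating gives $d\mu\wedge dF_{ab}=0$ for all $a,b$. Thus $\mu$ is constant, and we absorb it into $A_1$. ∎

### A.3 Proofs of the propositions

*Proof of Proposition 1.* After standardisation, $E(M_c)\succeq\Lambda\Lambda'/p_2$, where $\Lambda_{ij}=\psi(r_ic_j)$ and $\psi(z)=z/\sqrt{1+z^2}$.

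The functions $x\mapsto\psi(xy)$, $|y|<1$, span an infinite-dimensional space. Otherwise their span would be closed, and would contain all their $y$-derivatives at zero. These include nonzero multiples of every odd power of $x$.

So for each $n$, some matrix $(\psi(x_ay_b))_{a,b\le n}$ is invertible. Take small disjoint intervals about the $x_a$, and likewise about the $y_b$. Each contains a positive limiting fraction of the loadings. Compress $\Lambda$ to the normalised indicator vectors of these groups. The smallest singular value of the result is at least $c_1\sqrt{p_1p_2}$, and hence so is the $n$-th singular value of $\Lambda$. ∎

*Proof of Proposition 2.* (i) The linear forms $F\mapsto r_i'Fc_j$ from two rows and two columns span a space of dimension $2k_1+2k_2-4$. Pull-back by a submersion is injective on this space. So is pull-back by almost every linear map from $\mathbb R^d$, when $d\ge2k_1+2k_2-4$. There are only countably many such spaces, and injective linear maps preserve genericity.

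(ii) Let $k_1\ge3$. Draw independent standard normal vectors $u_i\in\mathbb R^{k_1-1}$ and $s_i,v_j\in\mathbb R^{k_2}$. Put
$$\lambda_{ij}=(u_i\otimes v_j,\ s_i'v_j).$$
Column $j$ has coordinates $(u_i,s_i'v_j)$, and each row is an injective linear image of $(v_j)$. So all rows and columns are almost surely generic. Moreover, $W_j=(\mathbb R^{k_1-1}\otimes v_j)\oplus\mathbb R$. It follows that
$$\kappa_r=2k_2,\qquad\kappa_c=2k_1-1,\qquad\kappa=1+2(k_1-1)+2k_2-4 .$$

Either representation would give an isomorphism $W_1\to W_2$ matching the two columns up to scalars. The first $k_1+1$ rows determine this map up to scale. For the next row, $s_i'v_2$ has a density given $v_1,v_2,u_i$ and $s_i'v_1$. So the match fails almost surely.

If $k_1=2<k_2$, transpose this example. If $k_1=k_2=2$, take cross products $\lambda_{ij}=u_i\times v_j$ of independent normal vectors in $\mathbb R^3$. This array is regular with $\kappa=3$. Given $v_1,v_2$, the first three rows and $\lambda_{41}$, the direction of $\lambda_{42}$ has a continuous law. The same argument applies.

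(iii) Take distinct $x_i\in(0,1)$ and distinct $y_j\in(1,2)$. Put $\lambda_{ij}=\lambda(x_i,y_j)$, where
$$\lambda(x,y)=(1+x^3y+xy^3,\ x+x^2y^3,\ y+x^3y^2,\ x^2+y^2+x^3y^3,\ xy,\ x^2y,\ xy^2,\ x^2y^2).$$
For fixed $y>0$, the coordinates span the same functions of $x$ as $(1+yx^3,x,x^2)$. Three distinct nonzero values of $x$ therefore give dependent vectors exactly when their product is $-1/y$. Rows behave symmetrically. So $k_1=k_2=3$, and (a) holds.

Consider a linear combination of the coordinates that vanishes on two rows and two columns, say the first two of each. It has the form
$$(x-x_1)(x-x_2)(y-y_1)(y-y_2)(q_0+q_1x+q_2y+q_3xy).$$
Its coefficient of $x^3$ is $y$ times its coefficient of $x^0$. This gives $q_1=q_2=0$ and $q_3=x_1x_2q_0$. Symmetrically, $q_3=y_1y_2q_0$. As $x_1x_2<1<y_1y_2$, all the $q$'s vanish. Thus $\kappa=8$, and $H_{RC}$ holds.

An isomorphism matching columns $j$ and $l$ at every $x_i$ would match them at every real $x$, since proportionality is a polynomial identity. It would then preserve dependent triples, forcing $y_j=y_l$. So neither representation exists. ∎

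### A.4 Proof of Theorem 3

Fix a sub-panel with count $n$. Put $S=(\Psi(\xi_t))_{t\le T}$ and $Z=Y-S$. All bounds below hold almost surely for large $m$.

*Noise.* Let $N$ be the $p\times T$ error matrix of one row or column. Split $NN'$ into its mean and its fluctuation, and bound the fluctuation in Frobenius norm. Assumption 3(iii) gives
$$\|N\|^2/(pT)\le c_0/p+\Delta,\qquad E\Delta^2\le c_0/T .$$
So $P(\Delta>T^{-1/4})\le c_0T^{-1/2}$, which is summable over powers of two with $p\le T$. For $p>T$, use $N'N$ instead. The norm $\|N\|$ is nondecreasing in $p$ and $T$. The Borel–Cantelli lemma therefore gives $\|Z\|/\sqrt T\le c_0m^{-1/8}$.

*Denoising.* Let $q=\lceil m^{1/8}\rceil$. Rounding the $\xi_t$ to $q$ suitable points gives a matrix $S_q$ of rank at most $q$, with $\|S-S_q\|_F\le c_0\sqrt Tq^{-1/d}$. By optimality of $\widehat Y$,
$$\|\widehat Y-S\|_F^2-\|S_q-S\|_F^2\le2\langle Z,\widehat Y-S_q\rangle\le2\sqrt{2q}\,\|Z\|\big(\|\widehat Y-S\|_F+\|S_q-S\|_F\big).$$
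Hence $\|\widehat Y-S\|_F/\sqrt T\le c_0(m^{-1/(8d)}+m^{-1/16})$. The fraction of dates with $\|\widehat Y_t-\Psi(\xi_t)\|>h/4$ is thus $o(h^d)$.

Let $\Gamma(u)$ be the fraction of pairs with $\|\Psi(\xi_s)-\Psi(\xi_t)\|\le u$. Then
$$\Gamma(h/2)-o(h^d)\le\widehat\Gamma\le\Gamma(2h)+o(h^d).\tag{8}$$

*Geometry.* The Jacobian of $\Psi$ has rank at most $n$ everywhere, by density of $\Omega_0$. At $\xi_0\in K$, let $P$ and $Q$ be the orthogonal projections on its range and kernel.

By Assumption 3(ii) and the inverse function theorem, $(z,w)=(P\Psi(\xi),Q\xi)$ is a bi-Lipschitz chart from a neighbourhood of $\xi_0$ onto a product of balls. Its size and constants do not depend on $\xi_0,p_1,p_2$. Since $z$ already has rank $n$, $\Psi$ is a Lipschitz function of $z$ alone in this chart.

Boundedly many charts cover a fixed neighbourhood $K^+$ of $K$. It follows that $\Psi(K)$ can be partitioned into $O(h^{-n})$ sets of diameter at most $h/2$. The Cauchy–Schwarz inequality gives $\Gamma(h/2)\ge c_1h^n$. It also follows that the preimage in $K^+$ of any ball of radius $O(h)$ has volume $O(h^n)$.

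*Sampling.* Consider dyadic cubes of side $2^{-l}$ with $2^l\le2v$. By Chebyshev's inequality and a union bound, the probability that some such cube receives more than $2c_02^{v-ld}$ of the first $2^v$ states is $O(v^{3d}2^{-v})$. This is summable in $v$.

So every dyadic cube with side in $(h/2,h]$ has empirical frequency $O(h^d)$, for all $T\ge m$. The cubes meeting $\{\xi\in K:\|\Psi(\xi)-\Psi(\xi_s)\|\le2h\}$ lie in the preimage of a ball of radius $O(h)$. Hence $\Gamma(2h)\le c_0h^n$.

By (8), $\widehat\Gamma\asymp h^n$. Therefore $\ln\widehat\Gamma/\ln h\to n$. ∎

### A.5 Proof of Theorem 4

*Common component.* Functions on an interval with $\beta$ bounded derivatives have $\delta$-entropy $O(\delta^{-1/\beta})$ in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). The logarithm of the number of candidate fits is therefore
$$O\big(p_1p_2\delta^{-1/\beta}+(p_1+p_2+T)\ln(1/\delta)\big)=O(p_1p_2T\delta^2).$$
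Some candidate $S^0$ is uniformly within $O(\delta)$ of $S$. Least squares gives
$$\|\widehat S-S\|_F^2\le\|S^0-S\|_F^2+2\langle e,\widehat S-S^0\rangle .$$
By Assumption 4(iv) and a union bound, the inner product is $\|\widehat S-S^0\|_F\,O_P(\delta\sqrt{p_1p_2T})$. This proves the first bound.

*An approximate functional equation.* Write $\|\cdot\|_T$ for the root mean square over dates, and put $k=k_1k_2$. By averaging, some $(k_1+1)\times(k_2+1)$ block satisfying the minor bounds of Assumption 4(ii) has $\|\widehat S_{ij}-S_{ij}\|_T=O_P(\delta)$ in every cell.

Let $a_1,\dots,a_k$ be the vectors $c_j\otimes r_i$ of its leading $k_1\times k_2$ block, and let $a_0$ be that of its last cell. These unit vectors range over a compact set of configurations in which any $k$ are independent.

Let $\widehat a_l$ be their estimates, and put $\psi_l=\widehat g_l^{-1}\circ g_l$. On $[-1,1]$, these functions and their first $\beta$ derivatives are bounded, and $L^{-2}\le|\psi_l'|\le L^2$. Also,
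$$\|\widehat a_l'\widehat f-\psi_l(a_l'f)\|_T=O_P(\delta).\tag{9}$$
Choose a unit vector $w$ with $\sum_{l=0}^kw_l\widehat a_l=0$. Then $H(f)=\sum_lw_l\psi_l(a_l'f)$ satisfies $\|H\|_T=O_P(\delta)$.

Sums of $k+1$ ridge functions with such derivative upper bounds have $\delta$-entropy $O(\delta^{-1/\beta})=O(T\delta^2)$. For each such function $J$, Bernstein's inequality gives
$$P\big(\big|\|J\|_T^2-EJ^2\big|>EJ^2/2+M\delta^2\big)\le2e^{-c_1MT\delta^2}.$$
By a union bound, empirical and population norms are comparable on this class, up to $O_P(\delta)$. By Assumption 4(iii), we may use the $L^2$ norm of the uniform law on the ball. Thus $\|H\|_{L^2}=O_P(\delta)$.

*The transformations are nearly affine.* Let $Q_n$ be the Gegenbauer polynomials of index $k/2$, normalised so that $\|Q_n(a'f)\|_{L^2}=1$ for unit $a$. The Funk–Hecke formula gives, for unit $a,b$,
$$\langle Q_n(a'f),Q_{n'}(b'f)\rangle=1_{\{n=n'\}}\,Q_n(a'b)/Q_n(1);$$
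see Petrushev (1998). The ratio tends to zero uniformly for $a'b$ in compact subsets of $(-1,1)$.

Expand $w_l\psi_l=\sum_nb_{ln}Q_n$. Then
$$\|H\|_{L^2}^2=\sum_nb_n'\Sigma_nb_n,\qquad(\Sigma_n)_{ll'}=Q_n(a_l'a_{l'})/Q_n(1).$$
For $n\ge2$, the powers $(a_l'f)^n$ are linearly independent. Indeed, in the coordinates $a_1'f,\dots,a_k'f$, only $(a_0'f)^n$ has mixed monomials. So $\Sigma_n$ is positive definite. Since $\Sigma_n\to I$ uniformly, compactness gives $\Sigma_n\succeq c_1I$ for all $n\ge2$. Consequently,
$$\sum_{n\ge2}\|b_n\|^2=O_P(\delta^2),\qquad\Big\|\sum_lb_{l1}a_l\Big\|=O_P(\delta).$$

The bounds on $\psi_l'$ give $|b_{l1}|\asymp|w_l|$. At least one of these numbers is bounded away from zero. Since any $k$ of the $a_l$ are uniformly independent, the second relation shows that all of them are, with probability tending to one.

Dividing by $w_l$ gives $\psi_l(a_l'f)=u_l+s_la_l'f+O_P(\delta)$ in $L^2$, with $u_l$ bounded and $|s_l|\asymp1$. By the norm comparison, the same holds in $\|\cdot\|_T$. Substitute this into (9), and solve the equations $l=1,\dots,k$ for $f_t$. This proves the second bound. ∎
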